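\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Rec}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}

\title{What Regression on Persistence Diagrams\\ Can Learn about a Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The short bars of a persistence diagram are commonly used to predict geometric properties of a sampled shape, such as its curvature. We determine what they reveal about a surface. Take the \v Cech diagram of a uniform Poisson sample of intensity $m$, and record its endpoints with errors of about $m^{-c}$ times the point spacing. For any two compact surfaces, the total variation distance between the laws of the records tends to $0$ if the surfaces have the same area and perimeter, and to $1$ otherwise. The result covers both homological degrees, both sides of the percolation threshold and the extreme bars. It follows that the regression function converges to the conditional mean of the response given area and perimeter. In particular, no method can tell a hyperbolic disk from a suitable flat ellipse using the recorded diagram, however many training examples it has.
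\end{abstract}

\section{Introduction}

The persistence diagram of a large sample has a few long bars, which reflect the homology of the sampled space, and a great many short ones. The short bars are often good predictors of geometric quantities. Aggarwal, Nichols and Turner \cite{ANT} recently studied such prediction problems, using a Nadaraya--Watson estimator in the Wasserstein or bottleneck metric. For diagrams with at most $N$ points and a Lipschitz regression function $\E[Y\mid X]$, they obtain a mean squared error of order $n^{-1/(N+1)}$ from $n$ training examples.

This leaves open what the regression function is. The answer governs every method that takes the diagram as input, whether it works in diagram space or after vectorization. In this paper we find its limit for large samples from surfaces.

The standard example is curvature. Bubenik, Hull, Patel and Whittle \cite{BHPW} proved that the maximal persistence of a triangle of bounded size determines the curvature of a constant curvature surface; see also \cite{GM}. They then estimated the curvature of unit disks from average persistence landscapes. The task became a benchmark in \cite{TMO}, and the estimator of \cite{ANT} outperforms the competing methods on a small sample version of it. These results support the view that short bars measure curvature.

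The limit theory of random diagrams neither confirms nor refutes this view. Laws of large numbers \cite{HST,GTT} and universality theorems \cite{BS,LBS} show that curvature is absent from the leading term of the number of bars in a fixed region. Central limit theorems \cite{KP} describe the fluctuations of finitely many such counts in Euclidean space. A learning method, however, may use lower order terms, rare bars, and correlations among a growing number of counts. To exclude all of these we need a comparison in total variation. We know of no such comparison in the literature for the diagrams of different surfaces.

\subsection{Our Contributions}
\begin{enumerate}[(i)]
\item \emph{A Zero--One Law.} At a polynomially fine precision, the diagrams of two surfaces are asymptotically identical in law if the areas and perimeters agree, and asymptotically singular otherwise (Theorem \ref{main}). In the first case the exact diagrams can be coupled so that their bottleneck distance is polynomially smaller than a typical bar.
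\item \emph{The Limiting Regression Function.} Over any finite family of surfaces, the conditional mean of a response given the recorded diagram converges to its conditional mean given area and perimeter (Corollary \ref{reg}). The resulting lower bound on the risk also holds for bottleneck stable predictors that use the exact diagram.
\item \emph{The Role of Precision.} Exact diagrams do separate flat from hyperbolic regions, through an algebraic identity among four endpoints (Proposition \ref{exact}). Some loss of precision is therefore necessary in (i).
\end{enumerate}

The proof couples two samples so that their bar counts differ by much less than their fluctuations. The remaining discrepancies are then hidden among the other bars, by an adaptation of the clone argument of Feldman, McMillan and Talwar \cite{FMT}. For this, each discrepancy must be carried to the diagonal through well populated parts of the diagram. The key step, Lemma \ref{chain}, shows that such a route always exists. It needs no formula for the expected diagram.

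\subsection{Outline}
Section \ref{sec2} sets up the sampling model and Section \ref{sec3} states the main theorem. Section \ref{sec4} writes the diagram as a sum of local contributions, which Section \ref{sec5} compares with flat models. We prove the theorem in Section \ref{sec6} and apply it to regression in Section \ref{sec7}. The percolation estimates and the proof of Proposition \ref{exact} are in the appendices.

\section{Persistence Diagrams of Sampled Surfaces}\label{sec2}

A \emph{surface} is a compact connected region $\Omega$, with smooth and possibly empty boundary, in a smooth closed connected Riemannian $2$-manifold $M$. Only a neighborhood of $\Omega$ will matter, so regions of the Euclidean and hyperbolic planes are included. We write $|\Omega|$ for the area and $|\partial\Omega|$ for the perimeter.

Let $\omega$ be a Poisson process on $\Omega$ with constant intensity $m$. \emph{From now on all lengths are multiplied by $\sqrt m$}, so that $\omega$ has intensity one and a typical bar has length of order one. The symbols $|\Omega|$ and $|\partial\Omega|$ keep their original values.

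Let $r_c$ be the critical radius for percolation of disks centered at a unit intensity Poisson process in the plane. For a small absolute constant $c>0$, fixed in Section \ref{sec4}, put
\[
\delta=\frac{r_c}{\lfloor m^c\rfloor+1/2},\qquad t_i=i\delta,\qquad K=\lceil \delta^{-1}\log m\rceil,\qquad T=t_K .
\]
Thus $r_c$ lies midway between two consecutive levels $t_i$.

\begin{definition}[Diagram of a Surface]
Filter $M$ by the unions of closed balls of radius $t$ centered at $\omega$, and take homology over $\mathbb F_2$. The diagram $X_m(\Omega)$ consists of the bars of degrees $0$ and $1$ that die by time $T$, each labeled by its degree.
\end{definition}

By the nerve theorem these are the short bars of the \v Cech filtration. The cutoff serves to remove the long bars. If $\Omega$ is convex in the Euclidean or hyperbolic plane, then with probability tending to one it removes only the infinite bar of degree $0$. Indeed, the balls of radius $T$ then cover $\Omega$, and all later unions deformation retract onto $\Omega$ by nearest point projection.

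We write $d_\infty$ for the bottleneck distance, summed over the two degrees, and $\TV(U,U')$ for the total variation distance between the laws of $U$ and $U'$.

\subsection{Motivating Example}
In the curvature benchmark, $\Omega$ is a disk of radius one and constant curvature $\kappa\in[-2,2]$. Its area $4\pi\kappa^{-1}\sin^2(\sqrt\kappa/2)$ is strictly decreasing in $\kappa$. A method that measures only area will therefore appear to measure curvature. Discarding the scale does not remove the difficulty, because the ratio $|\partial\Omega|^2/|\Omega|=4\pi-\kappa|\Omega|$ also varies with $\kappa$.

For $\kappa<0$ this ratio exceeds $4\pi$, so some Euclidean ellipse has the same area and perimeter as the disk. A method that measures curvature should distinguish these two surfaces. It should also distinguish the short bars of a round sphere from those of a flat torus of equal area. We will see that neither is possible at finite precision.

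\section{Diagrams at Finite Precision}\label{sec3}

\begin{definition}[Recorded Diagram]\label{record}
The \emph{record} $\Rec(X)$ of a diagram $X$ is the random diagram obtained as follows.
\begin{enumerate}[{Step} 1:]
\item Round all endpoints up to multiples of $\delta$, and drop the bars that become empty.
\item Add to each endpoint an independent error, equal to $k\delta$ with probability $2^{-|k|}/3$ for $k\in\mathbb Z$.
\item Keep the bars whose length is now at least $\delta\log^2m$.
\end{enumerate}
We abbreviate $\Rec(X_m(\Omega))$ to $\Rec_m(\Omega)$.
\end{definition}

Call a quantity \emph{negligible} if it is $O(m^{-k})$ for every $k$, and an event \emph{overwhelming} if its complement has negligible probability. With overwhelming probability every error is at most $\delta\log^2 m$, so
\begin{equation}\label{close}
d_\infty\big(X_m(\Omega),\Rec_m(\Omega)\big)=O(m^{-c}\log^2m).
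\end{equation}

\begin{theorem}[Zero--One Law]\label{main}
There is an absolute constant $c>0$ such that the following holds for any two surfaces $\Omega$ and $\Omega'$.
\begin{enumerate}[(i)]
\item If $|\Omega|=|\Omega'|$ and $|\partial\Omega|=|\partial\Omega'|$, then for all large $m$,
\[
\TV\big(\Rec_m(\Omega),\Rec_m(\Omega')\big)\le m^{-c}.
\]
Moreover, there is a coupling under which $d_\infty(X_m(\Omega),X_m(\Omega'))\le m^{-c/2}$ with probability at least $1-2m^{-c}$.
\item Otherwise $\TV(\Rec_m(\Omega),\Rec_m(\Omega'))\to1$.
\end{enumerate}
\end{theorem}

In (i) the surfaces need not be homeomorphic, and their curvatures are arbitrary. In (ii) the delicate case is that of equal areas. The perimeter then shifts a typical bar count by order $\sqrt m$, which is also the order of its standard deviation.

The total variation bound in (i) fails for exact diagrams.

\begin{proposition}[Exact Diagrams]\label{exact}
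If $\Omega$ lies in the Euclidean plane and $\Omega'$ in a hyperbolic plane, then $\TV(X_m(\Omega),X_m(\Omega'))\to1$.
\end{proposition}

\section{Localizing the Diagram}\label{sec4}

Let $\ell=m^\varepsilon$ and $c=\varepsilon\alpha/40$, where $\alpha\in(0,1]$ is the absolute constant of Lemma \ref{cross}. We write $x\preceq y$ if $x\le\ell^Cy$ up to a negligible additive term, for all large $m$. Here the exponent $C$ is absolute and \emph{does not depend on $\varepsilon$}. For example, $\delta^{-1}$, $K$ and all constants depending on the surfaces are $\preceq1$. Only finitely many exponents $C$ occur, and we fix $\varepsilon$ so small that $\ell^C\le m^{1/100}$ for all of them.

We use two \emph{flat models}, each with a width $w\in[\ell^3,2\ell^3]$ and a Poisson sample of intensity one. The \emph{torus model} is sampled on all of $\mathbb R/w\mathbb Z\times\mathbb R/\ell^3\mathbb Z$. The \emph{strip model} is sampled on the strip $\mathbb R/w\mathbb Z\times[0,\ell^3]$ inside $\mathbb R/w\mathbb Z\times\mathbb R/3\ell^3\mathbb Z$. Unless stated otherwise, $w=\ell^3$. This section applies to the models as well as to the rescaled surface.

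For $0\le i\le K$, let $O_i$ be the union of the balls of radius $t_i$ and let $V_i=M\setminus O_i$. Set $V_{K+1}=\varnothing$.

\begin{definition}[Small Components]
A \emph{ring} at level $i$ is a set of at most $\ell$ sample points whose balls of radius $t_i$ have connected union. This union lies in a coordinate disk. We say that the ring \emph{encloses} the bounded components of its complement in those coordinates, and their subsets. A component of $O_i$ is \emph{small} if it contains at most $\ell$ sample points. A component of $V_i$ is \emph{small} if a ring at level $i$ encloses it. All other components are \emph{big}.
\end{definition}

A ring and everything it encloses lie within $2\ell T$ of any of its points. The following lemma is proved in Appendix \ref{appB}.

\begin{lemma}[Big Components]\label{perc}
With overwhelming probability the following hold for all $i\le K$.
\begin{enumerate}[(a)]
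\item No component of $O_i$ contains between $\ell/2$ and $2\ell$ sample points. The set $O_i$ has no big component if $t_i<r_c$, and exactly one if $t_i>r_c$. The set $O_K$ is connected.
\item The set $V_K$ has no small component. If $\partial\Omega\ne\varnothing$, every big component of $V_i$ meets $V_K$. If $\partial\Omega=\varnothing$, then $V_i$ has exactly one big component if $t_i<r_c$, and none if $t_i>r_c$.
\item If $t_i<r_c$, the big component of $V_i$ occupies at least a fraction $\ell^{-1}$ of $M$.
\end{enumerate}
\end{lemma}

Define two persistence modules for $0\le i\le K$, and extend them by zero. Let $P^0_i$ be the quotient of $H_0(O_i)$ by the span of the big components. Let $P^1_i$ be the space of locally constant functions $V_i\to\mathbb F_2$ that vanish on the big components, with restriction as the structure map. These are well defined: a big component of $O_i$ lies in a big component of $O_{i+1}$, and a small component of $V_i$ contains only small components of $V_{i+1}$.

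A \emph{cell} is a triple $a=(q,i,j)$ with $q\in\{0,1\}$ and $0\le i<j\le K+1$. Its \emph{length} is $j-i$, and it is \emph{proper} if its length is at least $20$. The distance between cells of the same degree is $\max(|i-i'|,|j-j'|)$, and cells of different degrees are infinitely far apart. There are at most $\ell$ cells. Let $h_a$ be the multiplicity of the bar $[i,j)$ in $P^q$. We call $h=(h_a)$ the \emph{local histogram}.

\begin{lemma}[Locality]\label{local}
We have $h_a=\sum_{x\in\omega}\xi_a(x,\omega)$ for scores $\xi_a\ge0$. The score at $x$ depends only on the balls centered within $20\ell T$ of $x$, and is at most polynomial in their number.
\end{lemma}

\begin{proof}
For $a=(0,0,j)$, consider a small component of $O_{j-1}$. If it lies in a small component of $O_j$ that contains $k$ components of $O_{j-1}$, give it weight $1-1/k$. Otherwise, or if $j=K+1$, give it weight $1$. The weights sum to $\dim P^0_{j-1}-\dim P^0_j=h_a$. Share each weight equally among the sample points of the component. All other cells of degree $0$ are empty.

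Say that a component $F$ of $V_i$ \emph{dies at} the least $j$ with $F\cap V_j=\varnothing$. The rank of $P^1_i\to P^1_k$ is the number of small components of $V_i$ that meet $V_k$. Hence $h_{(1,i,j)}=n_{i,j}-n_{i-1,j}$, where $n_{i,j}$ counts the small components of $V_i$ that die at $j$. Let $F$ be such a component, and let $F'$ be the component of $V_{i-1}$ containing it. If $F'$ is small and dies at $j$, give $F$ weight $1-1/k$, where $k$ is the number of components of $V_i$ in $F'$ that die at $j$. Otherwise give it weight $1$. The weights sum to $h_{(1,i,j)}$. Share the weight of $F$ equally among the points that belong to some ring enclosing $F$ at level $i$.

Everything used to compute the score at $x$ lies within $20\ell T$ of $x$. The complement of $k$ convex disks has $O(k^2)$ components, which gives the bound.
\end{proof}

These definitions make sense for any increasing family of small convex disks $D_i(y)$ indexed by the sample points, in place of the balls.

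\begin{lemma}[Stability]\label{stab}
Suppose two such families satisfy $D_i(y)\subset D'_{i+1}(y)$ and $D'_i(y)\subset D_{i+1}(y)$ for all $y$ and all $i<K$. Then their local histograms admit a partial matching that moves each bar a distance at most $1$ and matches every bar of length greater than $2$. In particular, this holds when each sample point is moved by at most $\delta$.
\end{lemma}

\begin{proof}
The inclusions send big occupied components into big ones. They send rings to rings, and a vacant point that was enclosed remains enclosed. They therefore induce $1$-interleavings of both modules. The algebraic stability theorem \cite{BL} gives the matching.
\end{proof}

Let $\bar h$ be the histogram of $X_m(\Omega)$ after Step 1 of Definition \ref{record}. For $i\le k$, let $G_{ik}$ be the event that a big component of $V_i$ meets $V_k$.

\begin{lemma}[Recovering the Diagram]\label{true}
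On the event of Lemma \ref{perc}, $|\bar h_a-h_a|\le2$ for all $a$. For surfaces with boundary, $\bar h-h$ is a fixed vector. For surfaces without boundary, it is a fixed function of the indicators of the events $G_{ik}$ with $t_i<r_c<t_k$. Neither the vector nor the function depends on the surface.
\end{lemma}

\begin{proof}
In degree $0$, the number of bars of $X_m(\Omega)$ alive at $t_i$ is $\dim H_0(O_i)-1=\dim P^0_i-\one\{t_i<r_c\}$.

In degree $1$, $\bar h$ is the barcode of $S_i=\ker(H_1(O_i)\to H_1(O_K))$. Lefschetz duality identifies $H_2(M,O_i)$ with $H^0(V_i)$, naturally in $i$. If $\partial\Omega\neq\varnothing$, then $H_2(O_K)=0$. The exact sequences of $(O_K,O_i)$ and $(M,O_K,O_i)$ then give
\[
S_i\cong H_2(O_K,O_i)\cong\ker\big(H^0(V_i)\to H^0(V_K)\big)=P^1_i .
\]
If $\partial\Omega=\varnothing$, then $O_K=M$, and $S_i$ is $H^0(V_i)$ modulo the constants. The rank of $S_i\to S_k$ thus equals that of $P^1_i\to P^1_k$ plus $\one_{G_{ik}}-\one_{G_{0k}}\in\{-1,0\}$. The event $G_{ik}$ holds if $t_k<r_c$ and fails if $t_i>r_c$. Multiplicities are mixed second differences of ranks, so the lemma follows.
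\end{proof}

\section{Comparison with the Flat Models}\label{sec5}

We use two kinds of area preserving charts. In normal coordinates $(y_1,y_2)$ with area density $J$, replace $y_1$ by $\int_0^{y_1}J$. On a ball of radius $\rho$, this \emph{interior chart} changes lengths by a factor $1+O(\rho^2/m)$. Near $\partial\Omega$, take as coordinates the arclength $s$ along the boundary and the signed distance $u$ to it, and replace $u$ by $v=\int_0^uJ$. We call $v$ the \emph{depth}; it is positive inside $\Omega$. Where $|v|\le\rho$, this \emph{boundary chart} changes lengths by a factor $1+O(\rho/\sqrt m)$. We only use $\rho=O(m^{1/4})$. The Christoffel symbols are then $o(1/T)$, so balls of radius at most $T$ have convex images.

Let $\mu=\E h$ in the model under discussion. Let $\mu^*_a$ be the maximum of $\mu$ over the cells within distance $2$ of $a$. Divide the sampling region of the model into boxes with sides between $\delta/4$ and $\delta/2$. The \emph{box counts} are the numbers of sample points in these boxes.

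\begin{lemma}[Local Comparison]\label{comp}
Suppose a chart maps $B(x,\ell^2)$ into a model, matches the sampling regions, and changes distances by at most $\eta<\delta$. Couple the samples through the chart, and add the point $x$ to both. Call the sample points in $B(x,\ell^2/2)$ the patch.
\begin{enumerate}[(a)]
\item Condition on any box counts with total at most $\ell^7$. Outside an event of conditional probability $\preceq\eta$, the following holds. For all subsets of the patch and all levels, the occupied and vacant components for the two metrics correspond bijectively, preserving inclusion and enclosure.
\item Let $\xi_a$ and $\xi_a^\flat$ be the scores at $x$ in the surface and in the model. If $a$ is proper, then
\[
\E\xi_a+\E\xi^\flat_a\preceq\mu^*_a,\qquad \E|\xi_a-\xi^\flat_a|\preceq\eta\mu^*_a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a pair or triple of points $y_k$ in the patch, let $r$ be the radius of its smallest enclosing Euclidean disk. If $x$ is one of the points, label it $y_0$. The function $r$ is convex, translation invariant and homogeneous of degree one. So almost everywhere
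\[
r=\sum_{k\ge1}\langle\nabla_kr,\,y_k-y_0\rangle,\qquad |y_k-y_0|\le2r .
\]
One of the at most four partial derivatives involved therefore has modulus at least $1/8$. By convexity, the part of a coordinate line on which that derivative has modulus at least $1/8$ and $|r-t_i|\le\eta$ has length at most $32\eta$. Given the box counts, the points other than $x$ are independent and uniform in their boxes. A union bound shows that, outside probability $\preceq\eta$, no such radius is within $\eta$ of any of $t_1,\dots,t_K$.

In that case, for any subset of the patch, three families have nerves with the same $2$-skeleton: the flat disks of radius $t_i-\eta$, the flat disks of radius $t_i$, and the curved balls of radius $t_i$. By the nerve theorem, the inclusions of the first union into the other two induce isomorphisms on $H_0$ and $H_1$. By Alexander duality, the reverse inclusions of the complements induce bijections on components, and these preserve the unbounded component. All the correspondences come from inclusions, so they are compatible.

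(b) Let $E_a$ be the event that every configuration with the present box counts, including the added point, has a bar within distance $2$ of $a$. It depends only on the box counts.

Suppose $\xi_a>0$. In the model, give the points of the patch their curved balls and all other points their flat disks. This family has the score $\xi_a$ at $x$, so it has a bar in the cell $a$. Two applications of Lemma \ref{stab} show that $E_a$ holds. The same conclusion follows from $\xi^\flat_a>0$. If $Q$ is the box containing $x$, the Mecke formula gives
\[
\P(E_a)\le\frac1{|Q|}\int_Q\P(\omega+y\text{ has a bar within distance $2$ of $a$})\,dy\preceq\mu_a^* .
\]
Up to negligible contributions the scores are $\preceq1$. They vanish outside $E_a$, and they agree whenever the conclusion of (a) holds. This proves both bounds.
\end{proof}

Write $\mu^0$ and $\mu^1$ for the mean histograms of the torus and strip models, except that we put $\mu^1=0$ if $\partial\Omega=\varnothing$. Define
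\[
\lambda_a=m\mu^0_a+\sqrt m\,\mu^1_a,\qquad \Lambda_a=\max\{\lambda_b: b\text{ is within distance $2$ of }a\}.
\]
Let $\nu_a$ be the mean score of a point added to the torus model, and $\nu_a(v)$ that of a point added to the strip model at depth $v$. The \emph{boundary layer} is the set $\{0\le v\le2\ell^2\}$.

\begin{lemma}[Mean Histogram]\label{mean}
For proper $a$, we have $\E h_a=W_a+e_a$, where
\[
W_a=m|\Omega|\nu_a+\sqrt m\,|\partial\Omega|\int_0^{2\ell^2}(\nu_a(v)-\nu_a)\,dv,\qquad |e_a|\preceq\min(1,m^{-1/2}\Lambda_a).
\]
Moreover, $\lambda_a\preceq W_a$.
\end{lemma}

\begin{proof}
By the Mecke formula, $\E h_a$ is the integral of the mean score. Outside the boundary layer, apply Lemma \ref{comp} with the torus model and $\eta\preceq m^{-1}$. Inside it, use the strip model and $\eta\preceq m^{-1/2}$. The total error is $\preceq(\mu^0)^*_a+(\mu^1)^*_a$, which satisfies both bounds. The last claim follows from $\mu_a^0=\ell^6\nu_a$ and $\mu^1_a\le\ell^6\nu_a+2\ell^3\int_0^{2\ell^2}\nu_a(v)\,dv$.
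\end{proof}

The next lemma says that no populated part of the mean diagram is cut off from the diagonal. If one were, the number of bars in it would be almost deterministic. But this number is an integer, and its mean varies linearly with the width of the model.

\begin{lemma}[Chains to the Diagonal]\label{chain}
There is an absolute constant $C_0$ with the following property in either model. Let $a$ be proper with $\mu_a\ge1/m$. Then there is a chain of cells from $a$ to a cell that is not proper, with steps of size at most $4$, along which $\mu\ge\ell^{-C_0}\mu_a$.
\end{lemma}

\begin{proof}
Let $S$ be the set of cells that can be reached from $a$ by such steps, through cells with $\mu\ge\ell^{-C_0}\mu_a$. Suppose that all of them are proper. Let $U$ be the set of cells within distance $2$ of $S$, and $Z$ the set of cells at distance $1$ to $4$ from $S$. Every cell in $Z$ has $\mu<\ell^{-C_0}\mu_a$, so $\mu(Z)\le\ell^{1-C_0}\mu_a$. Put $N=\sum_{b\in U}h_b$.

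By locality, $\E N=w\ell^{-3}\mu(U)$ in the model of width $w$. An integer valued variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$; this is Yamada's condition \cite{Yam}. If $\mu(U)\le1/2$, take $w=\ell^3$. Otherwise choose $w\in[\ell^3,2\ell^3]$ with $\theta\in[1/4,3/4]$. In both cases $\Var N\ge\min(1,\mu(U))/8$. Since $\mu(U)\preceq1$, we get $\mu_a\le\mu(U)\preceq\Var N$.

Now suppose that Lemma \ref{perc}(a) holds and that $N(\omega+x)\ne N(\omega)$ for some $x$. Duplicating a point $y\in\omega$ changes neither module. Move the extra point from $y$ to $x$ within the sampling region, in steps of length at most $\delta$. At some step, starting from a position $x'$, the value of $N$ changes. By Lemma \ref{stab}, $\omega+x'$ has a bar at distance $2$ or $3$ from $S$. By the same lemma, $\omega+z$ has a bar in $Z$ for every $z$ within $\delta$ of $x'$. These $z$ cover an area at least $\delta^2$ of the sampling region. The Poincar\'e inequality, Markov's inequality and the Mecke formula now give
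\[
\Var N\le\int\E\big(N(\omega+x)-N(\omega)\big)^2dx\preceq\int\P(\omega+z\text{ has a bar in }Z)\,dz\preceq\mu(Z).
\]
Thus $\mu_a\le\ell^{C+1-C_0}\mu_a$ up to a negligible term, with $C$ independent of $C_0$. For $C_0=C+2$ this contradicts $\mu_a\ge1/m$.
\end{proof}

\section{Asymptotic Results}\label{sec6}

\subsection{Equal Area and Perimeter}
Assume that the areas and the perimeters agree. Primes denote the objects attached to $\Omega'$.

\begin{lemma}[Coupling]\label{couple}
The samples can be coupled so that
\begin{equation}\label{second}
\E(h_a-h'_a)^2\preceq m^{-1/8}\Lambda_a\quad\text{for every proper }a,
\end{equation}
and $\P(\bar h-h\ne\bar h'-h')\preceq m^{-1/16}$.
\end{lemma}

\begin{proof}
Let $L=m^{1/8}$. Using boundary charts, line the boundary of each surface with disjoint $L\times L$ squares, leaving a boundary length $O(L)$ uncovered. Next, subdivide a fixed smooth triangulation into $O(\sqrt m)$ triangles of rescaled diameter and perimeter $O(m^{1/4})$. Take an interior chart on each triangle, and keep the squares of a lattice of side $L$ that lie in the triangle at depth greater than $L$. Together the squares cover all but area $O(m^{7/8})$, and all the charts change lengths by a factor $1+O(m^{-3/8})$.

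Because the areas and perimeters agree, we can discard squares until both surfaces have the same number of each kind, without affecting these estimates. Pair the squares and use the same Poisson points in paired squares. Sample independently elsewhere.

The \emph{core} of a square consists of its points at distance at least $2\ell^2$ from those sides that are not on the boundary of the surface. The complement of the cores has area $\preceq m^{7/8}$, and its intersection with the boundary layer has area $\preceq m^{3/8}$. In a core, we compare both scores with the same flat score. Lemma \ref{comp} gives
\[
\E\sum_{x\text{ in a core}}|\xi_a-\xi'_a|\preceq m^{-3/8}\Lambda_a,\qquad
\E\sum_{x\text{ in no core}}\xi_a\preceq m^{-1/8}\Lambda_a,
\]
and the second bound also holds for $\xi_a'$. Applying Lemma \ref{var} to these three sums, we get $\Var(h_a-h'_a)\preceq m^{-1/8}\Lambda_a$. Since $W_a=W'_a$, Lemma \ref{mean} gives $(\E h_a-\E h_a')^2\preceq m^{-1/2}\Lambda_a$. This proves \eqref{second}.

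By Lemma \ref{true}, it remains to compare $G_{ik}$ with $G'_{ik}$, for surfaces without boundary and $t_i<r_c<t_k$. Let $Z$ count the small components of $V_k$ that lie in a big component of $V_i$. With overwhelming probability, $G_{ik}$ holds exactly when $Z>0$. As in Lemma \ref{local}, sharing each component among the points of its enclosing rings makes $Z$ a sum of local scores.

Put $p=e^{-\pi t_k^2}$. In the setting of Lemma \ref{comp}, a positive score forces every configuration with the same box counts to leave a point uncovered at level $k-2$. A union bound over a $\delta$-net shows that this has probability $\preceq e^{-\pi t_{k-3}^2}\preceq p$. So the proof of \eqref{second} applies with $p$ in place of $\mu^*_a$, and gives $\E(Z-Z')^2\preceq m^{7/8}p$. If $mp\le m^{1/16}$, it follows that $\P(Z\ne Z')\preceq m^{-1/16}$.

Suppose instead that $mp>m^{1/16}$. For $z\in M$, the events ``$z\in V_k$'' and ``$z$ lies in a big component of $V_i$'' are both decreasing, and the first has probability at least $p/2$. Apply the Harris--FKG inequality, integrate over $z$, and use Lemma \ref{perc}(b) and (c). As small components have area at most $\ell^4$, we get $mp\preceq\E Z$. Lemma \ref{var} and Chebyshev's inequality give $\P(Z=0)\preceq m^{-1/16}$, and likewise for $Z'$. A union bound over $i$ and $k$ completes the proof.
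\end{proof}

For a histogram $g$, let $\Rec(g)$ be the result of Steps 2 and 3 of Definition \ref{record}. Let $g+\one_a$ be $g$ with one more bar in the cell $a$. The next proof follows the idea of \cite{FMT}.

\begin{lemma}[Hiding One Bar]\label{clone}
If $a$ and $b$ are within distance $10$ of a cell $r$, then
\[
\TV\big(\Rec(g+\one_a),\Rec(g+\one_b)\big)\le2^{10}g_r^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $Q_a$ be the law of the output produced by one bar in $a$. Then $Q_r\ge2^{-20}Q_a$ and $Q_r\ge2^{-20}Q_b$. So with probability $2^{-20}$ a bar in $r$ acts as a \emph{clone}: it tosses a fair coin and draws from $Q_a$ or $Q_b$ accordingly. The number $B$ of clones is $\mathrm{Bin}(g_r,2^{-20})$.

The record is unordered. Given $B$, its law therefore depends only on how many of the clones and the extra bar draw from $Q_a$. This number is $\mathrm{Bin}(B,1/2)+1$ in one case and $\mathrm{Bin}(B,1/2)$ in the other. The distance between these laws is the largest binomial probability, which is at most $(B+1)^{-1/2}$. Finally, $\E(B+1)^{-1}\le2^{20}/g_r$, and Jensen's inequality gives the result.
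\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Call a proper cell $r$ \emph{dominant} if $\lambda_r\ge m^{1/32}$ and $\Lambda_r\le m^{1/4}\lambda_r$. For such a cell, Lemma \ref{mean} gives $\lambda_r\preceq\E h_r$, and Lemma \ref{var} gives $\Var h_r\preceq\E h_r$. Use the coupling of Lemma \ref{couple}, together with Lemma \ref{true} and the inequalities of Markov and Chebyshev. Outside an event of probability $\preceq m^{-1/32}$, the numbers of bars are at most $m^3$ and the following hold.
\begin{enumerate}[(A)]
\item For every proper $a$, either $\bar h_a=\bar h'_a$ or $1\le|\bar h_a-\bar h'_a|\le m^{-1/32}\Lambda_a^{1/2}$.
\item For every dominant $r$, $\min(\bar h_r,\bar h'_r)\ge\ell^{-C}\lambda_r$.
\end{enumerate}
Fix histograms with these properties. It suffices to show that $\TV(\Rec(\bar h),\Rec(\bar h'))\preceq m^{-1/32}$.

Let $a$ be a cell of length at least $\log m$ with $\bar h_a\ne\bar h'_a$. By (A), $\Lambda_a\ge m^{1/16}$. Choose $a_0$ within distance $2$ of $a$ with $\lambda_{a_0}=\Lambda_a$. Apply Lemma \ref{chain} at $a_0$, in a model that contributes at least half of $\lambda_{a_0}$. Remove loops from the chain, and stop it at its first cell of length less than $\log m$. This gives cells $a_0,\dots,a_k$ with $k\le\ell$ and $\lambda_{a_s}\ge\ell^{-C}\Lambda_a\ge m^{1/32}$.

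From $a_s$, move repeatedly to a cell within distance $2$ at which $\lambda$ is more than $m^{1/4}$ times larger, for as long as one exists. Since $\lambda\preceq m$, there are at most three moves. Hence there is a dominant cell $r_s$ within distance $6$ of $a_s$, with $\lambda_{r_s}\ge\ell^{-C}\Lambda_a$.

Let $g\ge\min(\bar h,\bar h')$ be any histogram. Move one extra bar along $a,a_0,\dots,a_k$, and use (B) and Lemma \ref{clone} at each step. A bar in $a_k$ survives Step 3 with negligible probability. Therefore
\[
\TV\big(\Rec(g+\one_a),\Rec(g)\big)\preceq\Lambda_a^{-1/2}.
\]
Now change $\bar h$ into $\bar h'$ one bar at a time, first in the cells of length at least $\log m$. By (A), the total cost is $\preceq\sum_a|\bar h_a-\bar h'_a|\Lambda_a^{-1/2}\preceq m^{-1/32}$. Changing the shorter cells afterwards has negligible cost. This proves the total variation bound. The coupling of the exact diagrams follows from an optimal coupling of the records and \eqref{close}.
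\end{proof}

\subsection{Unequal Area or Perimeter}
We detect the perimeter through isolated points. A point has no neighbor within distance $R$ with probability $e^{-\pi R^2}$ in the interior, and $e^{-\pi R^2/2}$ on the boundary. At a single $R$ this gives a signal to noise ratio of order only $1/R$. We will combine many nearly uncorrelated values of $R$. The predominance of singletons among finite components at large $R$ is due to Penrose \cite{Pen}; we prove the bounds we need directly.

For a level $t_i=R/2$, let $N(R)$ be the number of small components of $O_i$. If $t_i>r_c$, then with overwhelming probability $N(R)$ is the number of degree $0$ bars of $X_m(\Omega)$ that die after $R/2$.

\begin{lemma}[Component Counts]\label{counts}
There are constants $R_0$ and $C_\Omega$ such that, uniformly for $R\le R'$ in any bounded subset of $[R_0,\infty)$ and for large $m$,
\begin{gather*}
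\E N(R)=m|\Omega|\nu(R)+\sqrt m\,|\partial\Omega|\,b(R)+o(\sqrt m),\\
\Var N(R)\le C_\Omega\, m\,e^{-\pi R^2},\qquad \Cov(N(R),N(R'))\le C_\Omega\, m\,R'^2e^{-\pi R'^2}.
\end{gather*}
The coefficients do not depend on the surface. They satisfy $\nu(R)\ge e^{-\pi R^2}$ and $e^{-\pi R^2/2}/(4R)\le b(R)\le2\ell^2$.
\end{lemma}

\begin{proof}
Identify each component with its set of sample points. We first prove two bounds, in the plane and for components of the surface outside the boundary layer. Per unit area,
\begin{equation}\label{rare}
\E\sum_{S\text{ small}}\Big(1+\frac{\diam S}R\Big)^2\le Ce^{-\pi R^2},\qquad
\E\,\#\{S\ne S'\text{ small}: \operatorname{dist}(S,S')\le2R\}\le Ce^{-\pi R^2}.
\end{equation}
We argue in the plane. On the surface, the charts change the areas used by a factor $1+o(1)$, which does not affect the bounds.

Suppose $S$ has diameter at least $D\ge R$. The lattice squares of side $R/10$ that meet the outer boundary of its union of disks are empty. They form a connected set of at least a constant times $D/R$ squares, and each square meets boundedly many components. Counting connected sets of squares, we find that the density of such components is at most $Ce^{-RD/C}$ for large $R$. Fix $D_0\ge2$ so that this is at most $Ce^{-2\pi R^2}$ at $D=D_0R$. By packing, at most $C(1+\diam S/R)^2$ components lie within $2R$ of $S$. So components of diameter above $D_0R$ contribute $O(e^{-\pi R^2})$ to both quantities in \eqref{rare}.

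Next consider a set of sample points with no other sample point within distance $R$. Suppose that $x$ and $y$ realize its diameter $D\le3D_0R$. Then the region
\[
\big(B(x,R)\cup B(y,R)\big)\setminus\big(B(x,D)\cap B(y,D)\big)
\]
is empty. It contains two outer half disks. Between them it contains a further area at least $c_1RD$, with $c_1=c_1(D_0)>0$: this is immediate for $D\le R/2$, and follows by scaling and compactness otherwise. Integrating $e^{-\pi R^2-c_1R|x-y|}$ over $y$, and adding the singletons, gives the first bound in \eqref{rare}. For the second, apply the same estimate to $S\cup S'$. Its diameter lies in $(R,3D_0R]$, and each pair $x,y$ arises from boundedly many pairs $S,S'$.

\emph{Covariances.} By Lemma \ref{var}, the number of small components that meet the boundary layer has variance $\preceq\sqrt m$, so we may ignore them. Consider the pairs formed by a component for $R$ and a component for $R'$. If they are more than $R+R'$ apart, their required empty regions are disjoint. By the multivariate Mecke formula, the expected number of these pairs is at most the product of the means. So the covariance is at most the expected number of pairs within distance $R+R'$. For $R=R'$, \eqref{rare} gives the variance bound. In general, a component $S'$ for $R'$ has at most $CR'^2(1+\diam S'/R')^2$ such partners, and \eqref{rare} gives the covariance bound.

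\emph{Means.} The count $N(R)$ is the sum of the scores $1/|S_x|$, where $S_x$ is the component of $x$ and the score is zero if $S_x$ is big. Let $\nu(R)$ be the mean score in the plane, and $\nu(R,v)$ the mean score at depth $v$ in a half plane. Lemma \ref{comp}(a) gives the expansion, as in Lemma \ref{mean}, with $b(R)=\int_0^{2\ell^2}(\nu(R,v)-\nu(R))\,dv$ and an error $\preceq1$. Singletons give $\nu(R)\ge e^{-\pi R^2}$.

Obtain the half plane sample by restricting the planar one. The two scores agree unless the planar component $S_x$ leaves the half plane, which forces $\diam S_x\ge v$. If $x$ is isolated in the half plane but not in the plane, then $S_x$ does leave, and the half plane score is $1$. By \eqref{rare}, for large $R$,
\[
b(R)\ge\int_0^R\big(e^{-\pi R^2/2-2Rv}-e^{-\pi R^2}\big)dv-CRe^{-\pi R^2}\ge\frac{e^{-\pi R^2/2}}{4R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
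Define $R_k$ by $\pi R_k^2=10k\log k$. Fix $k_0\le k_1$ with $R_{k_0}>\max(R_0,2r_c)$. For $k_0\le k\le k_1$, let $Z_k$ count the degree $0$ bars of the record that die after $R_k/2$.

At negligible cost we may condition all errors to be at most $\delta\log^2m$. Given the sample, the mean of $Z_k$ is then a convex combination of counts $N(R)$ with $R=R_k+o(1)$, and the weights do not depend on the surface. Its conditional variance is at most the largest of these counts. The $Z_k$ are conditionally independent, since they depend on the errors of disjoint sets of bars. So the variance and covariance bounds of Lemma \ref{counts} hold for the $Z_k$, with a larger constant.

If the areas differ, the two means of $Z_{k_0}$ differ by order $m$, while the variances are $O(m)$. Chebyshev's inequality proves the claim.

Suppose that only the perimeters differ. Put
\[
S=\sum_{k=k_0}^{k_1}\frac{e^{\pi R_k^2/2}}{R_k}Z_k,\qquad \sigma=\sum_{k=k_0}^{k_1}R_k^{-2}.
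\]
For large $m$ we have $|\E S-\E S'|\ge c_2\sigma\sqrt m$. On either surface,
\[
\Var S\le Cm\sigma+Cm\sum_{k<k'}\frac{R_{k'}}{R_k}e^{-\pi(R_{k'}^2-R_k^2)/2}\le C'm(\sigma+1),
\]
because each exponential is at most $k'^{-5}$. The constants do not depend on $k_1$. Thresholding $S$ midway between its two means gives
\[
\liminf_{m\to\infty}\TV\big(\Rec_m(\Omega),\Rec_m(\Omega')\big)\ge1-C''(\sigma+1)/\sigma^2 .
\]
Since $\sum1/(k\log k)$ diverges, $\sigma\to\infty$ as $k_1\to\infty$.
\end{proof}

\section{Consequences for Regression}\label{sec7}

Let $\Omega$ be a random member of a finite family of surfaces. Let $Y$ be a square integrable response that is independent of the sample and the recording errors given $\Omega$. Write $G=(|\Omega|,|\partial\Omega|)$.

\begin{corollary}[Limiting Regression Function]\label{reg}
As $m\to\infty$,
\[
\E[Y\mid\Rec_m(\Omega)]\longrightarrow\E[Y\mid G]\quad\text{in }L^2 .
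\]
Let $\hat Y_m$ be a predictor trained on any amount of independent data. Suppose it is either an arbitrary function of $\Rec_m(\Omega)$, or a function of $X_m(\Omega)$ whose Lipschitz constant for $d_\infty$ is $o(m^{c/2})$. Then
\[
\liminf_{m\to\infty}\E(Y-\hat Y_m)^2\ge\E\Var(Y\mid G).
\]
\end{corollary}

\begin{proof}
Put $y(\Omega)=\E[Y\mid\Omega]$. The risk equals $\E\Var(Y\mid\Omega)+\E(y(\Omega)-\hat Y_m)^2$, so we may clip $\hat Y_m$ to the interval $[\min y,\max y]$. Choose one representative surface for each value of $G$, and feed the predictor the diagram of the representative instead of that of $\Omega$. By Theorem \ref{main}(i), this changes the risk by $o(1)$ in both cases. The new predictor is independent of $Y$ given $G$, which proves the lower bound.

By Theorem \ref{main}(ii), the value of $G$ can be recovered from the record with probability tending to one. Hence some uniformly bounded functions $f_m$ of the record converge to $\E[Y\mid G]$ in $L^2$. Their risks converge to the lower bound. The squared $L^2$ distance from $f_m$ to $\E[Y\mid\Rec_m(\Omega)]$ is the excess risk of $f_m$, so it tends to zero.
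\end{proof}

The lower bound applies to the estimator of \cite{ANT} with any Wasserstein metric and any bandwidth, when it is run on recorded diagrams. It applies equally to every vectorization of them. On exact diagrams it applies to that estimator with bounded responses, the bottleneck metric, the Gaussian kernel and any bandwidth at least $m^{-c/5}$. Indeed, all distances are $O(\log m)$, so the Lipschitz constant is then $O(m^{2c/5}\log m)$.

For example, suppose $\Omega$ is a hyperbolic disk or its matching ellipse with equal probability, and $Y$ is its curvature. Then none of these methods is asymptotically better than a constant prediction. An experiment meant to test sensitivity to curvature should therefore hold both area and perimeter fixed.

\begin{remark}
The results are asymptotic, the constant $c$ is small, and the samples are uniform and Poisson. The Vietoris--Rips filtration used in \cite{ANT,BHPW,TMO} has the same degree $0$ diagram, up to a factor of two. Both parts of Theorem \ref{main} therefore hold for that diagram, since the proof of (ii) uses only degree $0$. We do not treat its degree $1$ diagram, nor predictors that apply the $2$-Wasserstein metric to exact diagrams.
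\end{remark}

\appendix
\section{Technical Lemmas}

We use standard facts about a Poisson process of intensity $u$ \cite{LP}. Write $D_xF=F(\omega+x)-F(\omega)$. The Mecke formula states that $\E\sum_{x\in\omega}f(x,\omega)=u\int\E f(x,\omega+x)\,dx$, and it has a multivariate form. The Poincar\'e inequality is $\Var F\le u\int\E(D_xF)^2dx$. Russo's formula is $\frac d{du}\E F=\int\E D_xF\,dx$. The Harris--FKG inequality says that two increasing, or two decreasing, events are nonnegatively correlated.

\begin{lemma}[Variance of Local Sums]\label{var}
Let $\zeta(x,\omega)$ depend only on $x$ and the sample points within $2\ell^2$ of $x$, and be bounded in modulus by a fixed polynomial in their number. Then $\Var\sum_{x\in\omega}\zeta\preceq\E\sum_{x\in\omega}|\zeta|$.
\end{lemma}

\begin{proof}
Let $Y_k$ be the partial sums over the Voronoi cells of a unit net. Each is independent of all but $\preceq1$ of the others, so the variance is $\preceq\sum_k\E Y_k^2$. Poisson tail bounds give $\E Y_k^2\preceq\E|Y_k|$.
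\end{proof}

\begin{lemma}[Crossings Near Criticality]\label{cross}
There is an absolute $\alpha\in(0,1]$ with the following property. Take a unit intensity Poisson process in the plane, a rectangle of fixed aspect ratio and shorter side $n\ge1$, and $0<\gamma<r_c/2$. Outside probability $C\exp(-\gamma n^\alpha/C)$, the rectangle is crossed lengthwise by the union of disks of radius $r_c+\gamma$, and by the complement of the union of disks of radius $r_c-\gamma$.
\end{lemma}

\begin{proof}
This is the decision tree method of \cite{DRT,LPY}. By scaling, fix the radius and vary the intensity $u$ around its critical value $u_c$. By \cite[Theorems 1.1--1.3]{ATT}, at $u_c$ the crossing probabilities of rectangles of fixed aspect ratio stay away from $0$ and $1$. By the same theorems, occupied and vacant paths from a point to distance $s$ have probability at most $Cs^{-\alpha_0}$, for some $\alpha_0>0$. The Harris--FKG inequality extends this to paths from a bounded box.

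Let $f$ be the indicator of an occupied crossing in a given direction, and let $p(u)=\E f$. We determine $f$ by revealing the sample in unit squares. For $u\le u_c$, explore the occupied components in the rectangle that meet a uniformly chosen transversal line. For $u\ge u_c$, do the same for the complementary vacant crossing. Each square is revealed with probability at most $Cn^{-\alpha}$, where $\alpha=\min(1,\alpha_0)/2$.

The inequality of \cite{OSSS} bounds $\Var f$ by the sum, over squares $Q$, of the probability of revealing $Q$ times the probability that resampling $Q$ changes $f$. By the Poincar\'e inequality, the latter is at most $2u\int_Q\E D_xf\,dx$. Russo's formula gives $p(1-p)\le Cn^{-\alpha}p'$. Integrating from $u_c$ in either direction proves the lemma.
\end{proof}

\section{Additional Proofs}\label{appB}

\begin{proof}[Proof of Lemma \ref{perc}]
Let $n=\ell^{1/10}$, so that $\delta$ is of order $n^{-\alpha/4}$. When $\gamma$ is a fixed multiple of $\delta$, Lemma \ref{cross} has negligible failure probability. We may thus apply it to polynomially many rectangles in charts, which alter the radii by $o(\delta)$. We may also assume that every ball of radius $\ell^{1/3}$ contains fewer than $\ell/2$ sample points, and that $O_K$ covers the $T/2$-neighborhood of $\Omega$. In particular, $O_K$ is connected.

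\emph{Subcritical levels.} At radius $r_c-\delta/4$, every point is surrounded by a vacant circuit of diameter $O(n)$. The absence of sample points outside $\Omega$ only helps here. So at this and all smaller radii, occupied components have diameter $O(n)$ and fewer than $\ell/2$ points.

Fill in everything that these components enclose. The maximal filled sets are disjoint, and each lies in a coordinate disk without separating it. Their complement is therefore connected, and it is the only big vacant component. At radius $r_c-\delta/4$ it comes within $O(n)$ of every point. For $t_i<r_c$, the big component of $V_i$ contains the $\delta/5$-neighborhood of that set. It thus occupies a fraction at least of order $\delta^2/n^2$, which proves (c). If $\partial\Omega\ne\varnothing$, it also contains the points at distance $\ell^2$ from $\Omega$, and so meets $V_K$.

\emph{Supercritical levels.} Work first at radius $r_c+\delta/2$. Call a point of $\Omega$ \emph{deep} if it is at distance at least $10n$ from $\partial\Omega$. Around each point $x$ of a unit net of the deep set, there is an occupied circuit in $B(x,3n)$ surrounding $B(x,n)$. There is also an occupied path from $B(x,n/2)$ to the complement of $B(x,4n)$. The deep set is connected, so all these circuits lie in one occupied component $\Gamma$. It has more than $2\ell$ points.

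We claim that over each boundary arc of length $n^2$, a path in $\Gamma$ runs from depth $20n$ to depth $-r_c/2$. Split off from the sample an independent process whose intensity is a small multiple of $\delta$. By scaling and Lemma \ref{cross}, the remaining process crosses a given rectangle of width $n$, from depth $2r_c$ to depth $20n$, with probability at least $1/2$. Say the crossing starts at $(s,2r_c)$. With probability at least of order $\delta^2$, the split process has points within $r_c/10$ of both $(s,5r_c/4)$ and $(s,r_c/4)$. Their balls extend the crossing to depth $-r_c/2$. The crossing meets one of the circuits, so it lies in $\Gamma$. Each arc allows order $n$ independent trials, and $\exp(-n\delta^2/C)$ is negligible. This proves the claim.

Consequently, a connected set that avoids $\Gamma$ and stays at depth greater than $-r_c/2$ has diameter $O(n^2)$. Now let $t_i>r_c$. The sample points of a component of $O_i$ are joined within it by geodesics of length at most $2T$, which stay at depth at least $-o(1)$. Every component not containing $\Gamma$ therefore has diameter $O(n^2)$ and fewer than $\ell/2$ points. This completes (a).

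A component of $V_i$ that stays at depth greater than $-r_c/2$ also has diameter $O(n^2)$. It is a bounded complementary component of a union of fewer than $\ell$ balls. One connected component of that union encloses it, so it is small. Any other component of $V_i$ has a point at depth at most $-r_c/2$. Moving from there along the outward normal increases the distance to every point of $\Omega$ within $2T$. The component thus reaches distance $\ell^2$ from $\Omega$, so it is big and meets $V_K$. All components of $V_K$ are of this second kind. This completes (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
With probability tending to one, the Euclidean sample contains an acute scalene triangle with sides less than $1$, at distance more than $10$ from all other sample points. Its half sides $\rho_1,\rho_2,\rho_3$ and its circumradius $\rho_4$ are four distinct positive endpoints in the diagram. They satisfy
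\begin{equation}\label{heron}
\rho_4^2(\rho_1+\rho_2+\rho_3)(-\rho_1+\rho_2+\rho_3)(\rho_1-\rho_2+\rho_3)(\rho_1+\rho_2-\rho_3)=4\rho_1^2\rho_2^2\rho_3^2 .
\end{equation}
We show that almost surely no four distinct positive endpoints of the hyperbolic diagram do so. The identity is homogeneous, so we may take the curvature to be $-1$.

Each positive endpoint is half the distance between two sample points or the circumradius of three. These are analytic functions of the points on open domains, and their exponentials are algebraic in the coordinates of the Poincar\'e disk. If \eqref{heron} had positive probability, it would hold on an open set for the functions $\rho_1,\dots,\rho_4$ of four distinct pairs or triples.

These functions are linearly independent modulo constants. To see this, suppose a triple $\{x,y,z\}$ occurs in a linear relation. The operator $\nabla_x\nabla_y\nabla_z$ kills all other terms, so it kills the circumradius of this triple on an open set. By analyticity it does so on all triples that lie on a circle with a given orientation. Rescaling small triples, we find that it kills the Euclidean circumradius too. But that radius is the product of the sides divided by four times the area $A$. As three distinct points become collinear, its mixed derivative in the three normal directions grows like $A^{-4}$, a contradiction. So no triple occurs. Applying $\nabla_x\nabla_y$ then excludes each pair.

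Ax's theorem \cite{Ax} states that if analytic functions $\rho_1,\dots,\rho_k$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(\rho_1,\dots,\rho_k,e^{\rho_1},\dots,e^{\rho_k})$ has transcendence degree at least $k$ plus the rank of their Jacobian. Here the exponentials are algebraic functions, so the field they generate has transcendence degree equal to that rank. Hence $\rho_1,\dots,\rho_4$ are algebraically independent, contradicting \eqref{heron}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ANT} S. Aggarwal, J. Nichols and K. Turner. Kernel regression using persistence diagrams. arXiv:2611.25295, 2026.
\bibitem{ATT} D. Ahlberg, V. Tassion and A. Teixeira. Sharpness of the phase transition for continuum percolation in $\mathbb R^2$. \emph{Probab. Theory Related Fields} 172, 2018. arXiv:1605.05926.
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
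\bibitem{BL} U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. \emph{J. Comput. Geom.} 6, 2015.
\bibitem{BS} O. Bobrowski and P. Skraba. Universality in random persistent homology and scale-invariant functionals. Preprint, 2024.
\bibitem{BHPW} P. Bubenik, M. Hull, D. Patel and B. Whittle. Persistent homology detects curvature. \emph{Inverse Problems} 36, 2020.
\bibitem{DRT} H. Duminil-Copin, A. Raoufi and V. Tassion. Subcritical phase of $d$-dimensional Poisson--Boolean percolation and its vacant set. \emph{Ann. H. Lebesgue} 3, 2020.
\bibitem{FMT} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{Proc. FOCS}, 2021.
\bibitem{GTT} A. Goel, K. D. Trinh and K. Tsunoda. Strong law of large numbers for Betti numbers in the thermodynamic regime. \emph{J. Stat. Phys.} 174, 2019.
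\bibitem{GM} M. G\'omez and F. M\'emoli. Curvature sets over persistence diagrams. arXiv:2103.04470.
\bibitem{HST} Y. Hiraoka, T. Shirai and K. D. Trinh. Limit theorems for persistence diagrams. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{KP} J. Krebs and W. Polonik. On the asymptotic normality of persistent Betti numbers. arXiv:1903.03280.
\bibitem{LPY} G. Last, G. Peccati and D. Yogeshwaran. Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. \emph{Random Structures Algorithms} 63, 2023.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LBS} U. Lim, O. Bobrowski and P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535, 2026.
\bibitem{OSSS} R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. \emph{Proc. FOCS}, 2005.
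\bibitem{Pen} M. Penrose. On a continuum percolation model. \emph{Adv. in Appl. Probab.} 23, 1991.
\bibitem{TMO} R. Turke\v s, G. Mont\'ufar and N. Otter. On the effectiveness of persistent homology. \emph{Proc. NeurIPS}, 2022.
\bibitem{Yam} M. Yamada. Geometrical study of the pair distribution function in the many-body problem. \emph{Progr. Theoret. Phys.} 25, 1961.
\end{thebibliography}

\end{document}
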